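# LoRA Gradients Beyond the Almost Linear Regime: Matching Bounds with Exponent 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of Low-Rank Adaptation (LoRA) gradients just outside the regime where Hu, Su, Kuo, Song and Liu compute them in almost linear time. That regime requires head dimension $d=O(\log L)$ and entry bound $\Gamma=o(\sqrt{\log L})$. For $N$ sequences of length $L$ and additive error $\epsilon$, we show that the work per token is governed by
$$s^\star=\min\Big\{L,\ \frac{e^{\Gamma^2}}{\epsilon}\sqrt{\frac LN}\Big\}.$$
We (i) give an algorithm that estimates each gradient entry from about $s^\star$ attention scores per token, in any dimension, and (ii) prove matching unconditional lower bounds in two models. The first model contains both our algorithm and the low-rank algorithm of Hu et al., and its lower bound holds already for $d=O(\log L)$. The second allows arbitrary adaptive access to inner products of queries and keys.

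For one sequence and inverse-polylogarithmic error, relaxing either hypothesis of the almost linear theorem makes the optimal exponent in the first model jump from $1$ to $3/2$. When $\Gamma^2=\lambda\ln L$, the exponent is $\min\{2,\,3/2+\lambda\}$.

## 1 Introduction

We ask how far almost linear time LoRA fine-tuning can be extended. The objective is that of Hu et al. (2025).

**Definition 1.1 (LoRA Loss).** For $\mu=Q,K,V$, let $W_\mu=W_\mu^\star+B_\mu A_\mu$, where $W_\mu^\star\in\mathbb R^{d\times d}$ is frozen, $B_\mu\in\mathbb R^{d\times r}$, $A_\mu\in\mathbb R^{r\times d}$ and $r\le d$. For a sequence $X\in\mathbb R^{L\times d}$, put $Q=XW_Q$, $K=XW_K$ and $V=XW_V$. Let $f$ be the row-wise softmax of $QK^\top/d$. The loss on $N$ labeled sequences $(X,Y)$ is
$$\mathcal L=\frac1{2N}\sum_{(X,Y)}\|fV-Y\|_F^2 .$$

The factor $1/d$ is the normalization of Alman and Song (2023, 2024), whose thresholds Hu et al. use. Call an instance **$\Gamma$-bounded** if all entries of
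$$X,\ Y,\ Q,\ K,\ V,\ XB_\mu,\ KA_Q^\top,\ QA_K^\top,\ VA_V^\top,\ YA_V^\top$$
lie in $[-\Gamma,\Gamma]$.

**Problem 1 ($\mathsf{ALoRAGC}$).** Given a $\Gamma$-bounded instance, compute every entry of the six matrices $\partial\mathcal L/\partial A_\mu$ and $\partial\mathcal L/\partial B_\mu$ to within $\epsilon$.

For $N=1$ and $d=O(\log L)$, Hu et al. give an $L^{1+o(1)}$ algorithm when $\Gamma=o(\sqrt{\log L})$. Under the Strong Exponential Time Hypothesis (SETH), they derive quadratic hardness when $\Gamma=\omega(\sqrt{\log L})$ and $\epsilon=O((\log L)^{-4})$. Their algorithm approximates every row of $f$ to high accuracy. We start from the following observation.

> A gradient entry is a sum over rows. Unbiased row errors of size $\epsilon/\sqrt L$ therefore suffice, whereas a row-by-row guarantee needs $\epsilon/L$.

This raises two questions.

**Question 1.** Is there a subquadratic exponent that holds uniformly for all $d=L^{o(1)}$, or for $\Gamma=\Theta(\sqrt{\log L})$?

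**Question 2.** Can the low-rank method, strengthened by sampling or compression, stay almost linear there?

**Contributions.** We answer the first question positively and the second negatively, with the same exponent.

- **An Algorithm with Exponent 3/2.**

  **Theorem 1.1 (Informal Version of Theorem 4.1).** For $d=L^{o(1)}$, Problem 1 can be solved in time $NL^{1+o(1)}(1+s^\star)$.

- **Matching Lower Bounds.**

  **Theorem 1.2 (Informal Version of Theorems 5.1 and 5.2).** About $NLs^\star$ work is necessary for algorithms that add up row estimates made from query-independent summaries of the values. In large dimension, the same holds for algorithms that see queries and keys only through inner products. Both bounds hold for one entry of a rank-one gradient at the standard initialization $B_\mu=0$.

For $N=1$ and $\epsilon=(\log L)^{-4}$, the optimal exponents of $L$ in the first model are as follows.

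| Head dimension | Entry bound | Exponent |
|---|---|---|
| $O(\log L)$ | $\Gamma^2=o(\log L)$ | $1$ (Hu et al.) |
| $\omega(\log L)$ and $L^{o(1)}$ | suitable $\Gamma^2=o(\log L)$ | $3/2$ |
| $C\log L$, as $C\to\infty$ | $\Gamma^2=\lambda\ln L$, $\lambda>0$ | $\min\{2,\ 3/2+\lambda\}$ |

**Organization.** Section 2 defines the models. Sections 3 and 4 give the algorithm, and Section 5 gives the lower bounds. Section 6 concludes. Related works and proofs are in the appendix.

**Notations.** The rows of $Q,K,V,Y$ are $q_j,k_i,v_i,y_j$, and $\|\cdot\|$ is the Euclidean norm. Throughout, $L$ is sufficiently large, $N,d,1/\epsilon\le\mathrm{poly}(L)$, and $1\le\Gamma^2\le\ln L$. Inputs, including $\Gamma$, have $O(\log L)$ bits. Running time counts real arithmetic operations and exponentials. The symbol $\tilde O$ hides powers of $\log L$. "With high probability" means failure probability at most $L^{-C}$ for any prescribed constant $C$. We put
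$$T=NL,\qquad \chi=\sqrt{L/N}/\epsilon,\qquad\text{so that}\qquad s^\star=\min\{L,e^{\Gamma^2}\chi\}.$$

## 2 Preliminaries and Problem Setup

**Gradients as Sums over Rows.** Write $\mathbb E_j[\phi]=\sum_i f_{ji}\phi_i$ and $c_j=\mathbb E_j[v]-y_j$.

**Lemma 2.1 (Row Decomposition).** Every gradient entry equals $g=\frac1N\sum_j g_j$, summed over all $T$ tokens, where $g_j$ has one of the forms
$$g_j=\frac{a_j}{d}\big\langle c_j,\ \mathbb E_j[bv]-\mathbb E_j[b]\,\mathbb E_j[v]\big\rangle,\qquad g_j=\langle c_j,\xi\rangle\,\mathbb E_j[b].\tag{2.1}$$
The scalars $a_j$, $b_i$, $\langle v_i,\xi\rangle$ and $\langle y_j,\xi\rangle$ lie in $[-\Gamma,\Gamma]$. We set $\xi=0$ in the first form and $a=0$ in the second.

*Proof.* The computation is in Appendix B.1. ∎

**Two Known Tools.**

**Lemma 2.2 (Self-Balancing Walk; Alweiss et al., 2021; Dwivedi and Mackey, 2021).** Let $x_1,\dots,x_n$ lie in the unit ball of a Hilbert space, and let $\Lambda\ge1$. Using $O(n^2)$ inner products and arithmetic operations, one can draw signs $\sigma_i$ coupled to a random vector $W$ such that:

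- $W=\sum_i\sigma_ix_i$, except with probability at most $2ne^{-\Lambda/2}$;
- $\mathbb E\,e^{\langle W,z\rangle}\le e^{\Lambda\|z\|^2/2}$ for every $z$.

Appendix B.2 recalls the short proof.

**Lemma 2.3 (Erdős, 1945).** Suppose that at least $u$ of the reals $\gamma_j$ satisfy $|\gamma_j|\ge\Delta>0$. For independent uniform signs $\sigma_j$ and any $x$,
$$\Pr\Big[\Big|\sum_j\sigma_j\gamma_j-x\Big|\le\delta\Big]\le\frac{\delta/\Delta+1}{\sqrt u}.$$

**Problem Setup: Which Algorithms Do the Lower Bounds Cover?** Both models estimate one entry $g$, may be randomized, and are charged their worst-case cost.

**Definition 2.1 (Row-Additive Algorithm).** The algorithm draws shared random coins, which fix a summary length for each token $j$. It computes a bit string $S_j$ of that length from $K,V,b,\xi$ and the coins. It outputs $\sum_jF_j$, where $F_j$ is any function of $S_j$, the label $y_j$, the coins, and all of $Q,K,a,b,\xi$. Its **cost** is $\sum_j|S_j|$.

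Thus preprocessing and all attention weights are free. Each row pays only for what it reads about the values.

The algorithm of Hu et al. is row-additive. It replaces $f$ by $U_1V_1^\top$, where $V_1$ consists of monomials in the keys. Each row then needs only $L^{o(1)}$ numbers, namely the products of $V_1^\top$ with the key and value features in (2.1). Random features, query-independent key–value coresets, and fixed or random sparsity patterns also fit the model.

**Definition 2.2 (Score Algorithm).** The algorithm receives $V,Y,a,b,\xi$. It may adaptively request **scores**, which are inner products between any two of the vectors $q_j,k_i$. All other computation is free, and its cost is the number of requests.

## 3 Special Case: One Gradient Entry on One Sequence

In this section $N=1$. Put $\hat q_j=q_j/\sqrt d$ and $\hat k_i=k_i/\sqrt d$. These vectors have norm at most $\Gamma$. Let $D_j=\sum_ie^{\langle\hat q_j,\hat k_i\rangle}$.

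**Overview of the Proof Strategy.**

- **Step 1.** Compress the keys to about $n$ points, with error about $e^{\Gamma^2}/n$.
- **Step 2.** Turn the compressed keys into estimates of each $g_j$.
- **Step 3.** Evaluate all rows coarsely, then remove the bias by evaluating fewer rows more accurately.

**Step 1.** Recentering the keys gives the sharp dependence on $\Gamma$.

**Lemma 3.1 (Recentering).** With $\tilde O(L)$ scores between keys, one can, with high probability, partition the keys into $\tilde O(1)$ groups. Each group $G$ has a center $\bar k_G$, which is an average of $\tilde O(1)$ scaled keys, and
$$\|\hat k_i-\bar k_G\|^2\le\Gamma^2+2\quad(i\in G),\qquad D_j\ge|G|\,e^{\langle\hat q_j,\bar k_G\rangle-1/2}\quad(j\in[L]).$$

*Proof.* The argument is in Appendix B.3. ∎

A **coreset** $\mathcal C$ is a nonempty set of keys with positive weights. Write $\mathbb E^{\mathcal C}_j$ for the attention average over these weighted keys.

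**Lemma 3.2 (Fast Coreset).** Let $\psi_1,\dots,\psi_L$ be vectors of norm at most $1$, and let $n\in[L]$. One can build a coreset of size $\tilde O(n)$ from $\tilde O(L+n^2)$ inner products among the keys and among the $\psi_i$. For each fixed row $j$ and unit vector $\zeta$, with high probability,
$$\big|\langle\zeta,\ \mathbb E_j^{\mathcal C}[\psi]-\mathbb E_j[\psi]\rangle\big|\le\tilde O(e^{\Gamma^2}/n).$$

*Proof.* The construction is in Appendix B.4. ∎

**Step 2.** Build two independent coresets $\mathcal C,\mathcal C'$ with parameter $n$ and features
$$\psi_i=\frac13\Big(1,\ \frac{v_i}{\Gamma\sqrt d},\ \frac{\langle v_i,\xi\rangle}{\Gamma}\Big)\otimes\Big(1,\ \frac{b_i}\Gamma\Big).$$
Define $\tilde g_j$ by (2.1), using $\mathcal C$ for $c_j$ and $\mathcal C'$ for the other averages. The independence prevents a loss depending on $d$.

**Lemma 3.3 (Approximate $g_j$).** With high probability, $|\tilde g_j-g_j|\le\tilde O(e^{\Gamma^2}/n)$ for all $j$.

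*Proof.* The bound is derived in Appendix B.5. ∎

**Step 3.** Fix a budget $s\in[L]$ and put $\ell^\star=\lfloor\log_4(L/s)\rfloor$. For $0\le\ell\le\ell^\star$, let
$$n_\ell=2^\ell s,\qquad m_\ell=\lceil L/4^\ell\rceil .$$
Let $g_j^{(\ell)}$ be the estimate from Step 2 with parameter $n_\ell$, and let $g_j^{(\ell^\star+1)}=g_j$. Draw a list $J_\ell$ of $m_\ell$ independent uniform rows for each level, and output
$$\hat g=\sum_{j=1}^Lg_j^{(0)}+\sum_{\ell=0}^{\ell^\star}\frac L{m_\ell}\sum_{j\in J_\ell}\big(g_j^{(\ell+1)}-g_j^{(\ell)}\big).\tag{3.1}$$

**Theorem 3.1 (Multilevel Estimator).** The estimator (3.1) uses $\tilde O(Ls)$ scores and $\tilde O(dLs)$ time. Conditioned on the coresets, $\hat g-g$ is a sum of independent mean-zero variables. With high probability over the coresets, the squared lengths of their ranges sum to $\tilde O(e^{2\Gamma^2}L/s^2)$.

*Proof Sketch.* The expectation telescopes. Each level has half the error and a quarter of the samples of the preceding one, so all levels obey the same variance bound. The details are in Appendix B.6. ∎

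## 4 General Case: All Adapters on a Dataset

**Theorem 4.1 (Main Result: Upper Bound).** With high probability, any gradient entry of a $\Gamma$-bounded instance can be estimated to within $\epsilon$ by a single algorithm that is both:

- a score algorithm of cost $\tilde O(NL(1+s^\star))$;
- a row-additive algorithm of cost $\tilde O(dNL(1+s^\star))$.

Problem 1 can be solved with high probability in time $\tilde O(rd^2NL(1+s^\star))$.

*Proof Sketch.* Average (3.1) over the sequences and apply Hoeffding's inequality. The details are in Appendix C. ∎

## 5 Norm-Based Phase Transition: Matching Lower Bounds

Both lower bounds use one family of self-attention instances.

**Lemma 5.1 (Hard Family).** Let $1\le t\le\Gamma^2$ be an integer and $h\ge2$ a power of two. Suppose that $R=h^t\le L/2$ and $d\ge4\Gamma^2h$. There is a number
$$\theta\ge24^{-t}\min\{1,e^{\Gamma^2}/R\}$$
with the following property. For every table $w:[h]^t\to\{\pm1\}$, types $z_1,\dots,z_T\in[h]^t$ and signs $\sigma_1,\dots,\sigma_T$, there is a $\Gamma$-bounded instance with $r=1$ and $B_\mu=0$ in which a fixed entry $g$ of $\partial\mathcal L/\partial B_Q$ satisfies
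$$\Big|g-\frac\theta N\sum_{j=1}^T\sigma_j\,w(z_j)\Big|\le\epsilon.\tag{5.1}$$
The objects $K,a,b$ are fixed. The values depend only on $w$, the query $q_j$ only on $z_j$, and the label $y_j$ only on $\sigma_j$. If $t=1$, a score reveals at most whether $z_j=z_{j'}$, or whether $z_j$ equals a known type.

*Proof.* The construction is in Appendix D.1. ∎

**Theorem 5.1 (Main Result: Row-Additive Lower Bound).** Let $1\le t\le\Gamma^2$ be an integer. Suppose that $d\ge4\Gamma^2L^{1/t}$ and $\chi\ge100\cdot24^t$. Every row-additive algorithm that achieves error $\epsilon$ with probability $2/3$ on all $\Gamma$-bounded rank-one instances has cost at least
$$10^{-6}\cdot48^{-t}\cdot NLs^\star .$$

*Proof Sketch.* A row that reads far fewer than $R$ bits about $w$ gets the sign of $w(z_j)$ wrong almost half the time. Under random labels, these errors cannot cancel below the square-root scale. The details are in Appendix D.2. ∎

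**Theorem 5.2 (Main Result: Score Lower Bound).** Suppose that $d\ge8\Gamma^2$ and $\chi\ge2400$. Every score algorithm that achieves error $\epsilon$ with probability $2/3$ on all $\Gamma$-bounded rank-one instances has cost
$$\Omega\big(NL\min\{s^\star,\ d/\Gamma^2\}\big).$$

*Proof Sketch.* Learning a token's contribution takes $\Omega(h)$ equality tests on average, and a constant fraction of the contributions must be learned. The details are in Appendix D.3. ∎

**Remark 5.1.** The term involving $d$ is necessary. Comparing each vector with a greedily maintained basis recovers each sequence's Gram matrix from $O(Ld)$ scores. Under the hypotheses of Theorem 5.2, the score complexity is therefore $\tilde\Theta(NL\min\{s^\star,d\})$.

**Corollary 5.1 (The Exponent Jumps).** Let $N=1$, $d=L^{o(1)}$ and $\epsilon=L^{-\gamma+o(1)}$, for a constant $\gamma>-1/2$.

1. Let $\Gamma^2=(\lambda+o(1))\ln L$ with $0<\lambda<1$, and put $E=\min\{2,\frac32+\lambda+\gamma\}$. Problem 1 can be solved in time $L^{E+o(1)}$. For every $\delta>0$ there is a $C$ such that row-additive algorithms need cost $L^{E-\delta}$ whenever $d\ge C\ln L$.
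2. If $d=\omega(\log L)$, there is a $\Gamma=o(\sqrt{\log L})$ for which the optimal row-additive cost is $L^{\min\{2,\,3/2+\gamma\}\pm o(1)}$.

*Proof.* The parameters are chosen in Appendix D.4. ∎

## 6 Discussion and Concluding Remarks

Within the row-additive model, both hypotheses of the almost linear theorem of Hu et al. are sharp. At the accuracy of their hardness theorem, the exponent jumps to $3/2$, grows linearly in $\Gamma^2/\ln L$, and reaches $2$ at $\Gamma^2=\frac12\ln L$.

**Remark 6.1 (Rank).** The lower bounds use $r=1$. The upper bound covers full fine-tuning, by taking $r=d$, $A_\mu=I$ and $B_\mu=0$. For $d=L^{o(1)}$, the rank does not affect the exponent.

**Remark 6.2 (Dataset Size).** Hu et al. reduce to a single sequence. For $1\le s^\star<L$, our bounds grow as $\sqrt N$, so the cost per sequence decreases as the dataset grows.

**Limitations.** The upper bound is an ordinary running time, but the lower bounds apply only to Definitions 2.1 and 2.2. Hashing queries by their coordinates, or sharing work among rows through fast matrix multiplication, can leave both models. We do not claim that $3/2$ is optimal for unrestricted algorithms. We treat one unmasked head and additive error.

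## Appendix

## A Related Works

**Fine-Grained Complexity.** Alman and Song (2023, 2024) established the norm threshold for attention and its gradient, and Hu et al. (2025) carried it to LoRA. Gupta et al. (2025) and Huang and Chen (2026) handle large entries in fixed dimension. The latter also report recent refutations of SETH, and note that attention hardness persists under the Orthogonal Vectors Hypothesis. Our results use neither hypothesis. To our knowledge, the dimension-independent exponent $3/2$ and its matching lower bounds are new.

**Attention Coresets.** Kochetkova et al. (2025) applied the self-balancing walk to attention. Chen et al. (2026) and Liberty et al. (2026) obtained nearly tight bounds for answering one query to error $\eta$. In our notation, the bound of Chen et al. is $e^{\Gamma^2(1+o(1))}/\eta$, and they also partition and recenter the keys.

These are the closest earlier results, and Lemma 3.2 is a variant of them. Its growing block sizes follow Shetty et al. (2022). Their lower bounds use indexing for a single query. Theorem 5.1 shows that such costs add over all rows, even though only one sum is requested.

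**Estimation and Query Complexity.** Equation (3.1) is a multilevel Monte Carlo estimator (Giles, 2008). Gopalan et al. (2025) use debiasing to beat sampling in two-party estimation. Our matrix inversion in Lemma 5.1 is close to their spectral lower-bound method. The use of hidden orthogonal classes in Theorem 5.2 follows kernel query lower bounds such as those of Fernandez et al. (2019).

## B Proofs of Sections 2 and 3

### B.1 Proof of Lemma 2.1

The derivative of $\frac12\|c_j\|^2$ with respect to the $(j,i)$ logit is $f_{ji}\langle c_j,v_i-\mathbb E_j[v]\rangle$. The derivative of that logit with respect to a query or key adapter entry is $a_jb_i/d$, where $a,b$ are columns of the following matrices.

| Parameter | $a$ | $b$ |
|---|---|---|
| $B_Q$ | $X$ | $KA_Q^\top$ |
| $A_Q$ | $XB_Q$ | $K$ |
| $B_K$ | $QA_K^\top$ | $X$ |
| $A_K$ | $Q$ | $XB_K$ |

Summing over $i$ gives the first form.

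For a value adapter entry, the derivative of $v_i$ is $b_i\xi$. For $B_V$, $b$ is a column of $X$ and $\xi$ is a row of $A_V$. For $A_V$, $b$ is a column of $XB_V$ and $\xi$ is a standard basis vector. This gives the second form. The bounds follow from $\Gamma$-boundedness. ∎

### B.2 Proof of Lemma 2.2

Set $W_0=0$ and $\pi_i=\langle W_{i-1},x_i\rangle/\Lambda$. If $|\pi_i|\le1$, draw a sign $\sigma_i$ with mean $-\pi_i$ and put $W_i=W_{i-1}+\sigma_ix_i$. Otherwise put $\sigma_i=1$ and $W_i=W_{i-1}-\pi_ix_i$.

In both cases $W_i=(I-x_ix_i^\top/\Lambda)W_{i-1}+\eta_ix_i$, where $\eta_i$ is conditionally centered and lies in an interval of length $2$. Hoeffding's lemma and induction give
$$2\ln\mathbb E\,e^{\langle W_i,z\rangle}\le\Lambda\Big\|z-\frac{\langle x_i,z\rangle}\Lambda x_i\Big\|^2+\langle x_i,z\rangle^2\le\Lambda\|z\|^2 .$$
Hence $\Pr[|\pi_i|>1]\le2e^{-\Lambda/2}$. Take $W=W_n$ and apply a union bound. ∎

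### B.3 Proof of Lemma 3.1

Let $U$ be the set of unassigned keys, and let $k_U$ be the mean of its scaled keys. Let $\bar k$ be the average of $O(\Gamma^4\log L)$ independent uniform samples of these. By Hoeffding's inequality, with high probability,
$$|\langle x,\bar k-k_U\rangle|\le\tfrac12\quad\text{for every scaled query or key }x .$$
Both $\bar k$ and $k_U$ are convex combinations of scaled keys, so $\|\bar k-k_U\|^2\le1$. The average of $\|\hat k_i-\bar k\|^2$ over $U$ is therefore at most $\Gamma^2+1$.

Put $G=\{i\in U:\|\hat k_i-\bar k\|^2\le\Gamma^2+2\}$ and $\bar k_G=\bar k$. Markov's inequality gives $|G|\ge|U|/(\Gamma^2+2)$. Jensen's inequality gives
$$D_j\ge|U|\,e^{\langle\hat q_j,k_U\rangle}\ge|G|\,e^{\langle\hat q_j,\bar k_G\rangle-1/2}.$$

Remove $G$ and repeat. The process ends within $(\Gamma^2+2)\ln L+1$ rounds, and we abort if it does not. Each distance is computed from $\tilde O(1)$ scores between keys. ∎

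### B.4 Proof of Lemma 3.2

Apply Lemma 3.1. If it aborts, return any single key. Otherwise treat each group $G$ separately.

Let $\varphi(x)=(x^{\otimes p}/\sqrt{p!})_{p\ge0}$, so that $\langle\varphi(x),\varphi(x')\rangle=e^{\langle x,x'\rangle}$. The vectors
$$\Phi_i=\frac{\varphi(\hat k_i-\bar k_G)\otimes(1,\psi_i)}{\sqrt2\,e^{\Gamma^2/2+1}},\qquad i\in G,$$
have norm at most $1$. Their inner products are computable from scores between keys and from $\langle\psi_i,\psi_{i'}\rangle$.

**Construction.** Start with every key active and of weight $1$. Run rounds $p=0,1,\dots$ while $2^p<|G|/n$. At round $p$ there are at most $|G|/2^p$ active keys, each of weight $2^p$.

1. If their number is odd, move one to the output with its current weight.
2. Pair the others. Split the pairs into blocks of $\lceil2^pn^2/|G|\rceil$ pairs, the last block possibly smaller.
3. In each block, independently apply Lemma 2.2 to the vectors $(\Phi_i-\Phi_{i'})/2$, with $\Lambda$ a large multiple of $\log L$.
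4. From each pair keep $i$ if its sign is positive and $i'$ otherwise. Double the weight of the kept key.

Finally, output all active keys. There are at most $n$ of them, and $O(\log L)$ keys were output earlier. Each round uses $O(|G|+n^2)$ inner products.

**Approximation Error.** The number of blocks in round $p$ is at most
$$1+\frac{|G|^2}{2\cdot4^pn^2}\le\frac{2|G|^2}{4^pn^2}.$$
Outside the failure events of Lemma 2.2, the round changes the weighted sum of the $\Phi_i$ by $2^{p+1}$ times the sum of the blocks' vectors $W$. Conditioned on earlier rounds, this last quantity is subgaussian with variance parameter $8\Lambda|G|^2/n^2$. So for any fixed $z$, the total change over all rounds has inner product $\tilde O(\|z\||G|/n)$ with $z$, with high probability.

Take $z=\varphi(\hat q_j)\otimes(1,0)$ and $z=\varphi(\hat q_j)\otimes(0,\zeta)$. Both have norm at most $e^{\Gamma^2/2}$. Put $H_j=\sum_ie^{\langle\hat q_j,\hat k_i\rangle}\langle\zeta,\psi_i\rangle$. By Lemma 3.1, the group's contributions to $D_j$ and $H_j$ each change by at most
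$$\tilde O\big(e^{\Gamma^2}e^{\langle\hat q_j,\bar k_G\rangle}|G|/n\big)\le\tilde O(e^{\Gamma^2}D_j/n).$$
Summing over the $\tilde O(1)$ groups gives the same bound for the errors of the coreset sums $\tilde D_j$ and $\tilde H_j$. The weights are positive, so $|\tilde H_j|\le\tilde D_j$. Hence
$$\Big|\frac{\tilde H_j}{\tilde D_j}-\frac{H_j}{D_j}\Big|\le\frac{|\tilde H_j-H_j|+|\tilde D_j-D_j|}{D_j}=\tilde O(e^{\Gamma^2}/n).\qquad∎$$

### B.5 Proof of Lemma 3.3

Let $\eta$ be the error bound of Lemma 3.2. Put $\kappa_j=\mathbb E_j[bv]-\mathbb E_j[b]\mathbb E_j[v]$, and let $\tilde c_j,\tilde\kappa_j$ be the coreset versions. We have $\|\kappa_j\|\le\Gamma^2\sqrt d$ and $\|\tilde c_j\|\le2\Gamma\sqrt d$. For the first form in (2.1),
$$\tilde g_j-g_j=\frac{a_j}d\big(\langle\tilde c_j-c_j,\kappa_j\rangle+\langle\tilde c_j,\tilde\kappa_j-\kappa_j\rangle\big).$$
The vector $\kappa_j$ is fixed, so Lemma 3.2 for $\mathcal C$ bounds the first inner product by $3\Gamma^3d\eta$.

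Now condition on $\mathcal C$, which fixes $\tilde c_j$. Lemma 3.2 for $\mathcal C'$ bounds the errors in
$$\langle\tilde c_j,\mathbb E_j[bv]\rangle,\qquad\langle\tilde c_j,\mathbb E_j[v]\rangle,\qquad\mathbb E_j[b]$$
by $6\Gamma^3d\eta$, $6\Gamma^2d\eta$ and $3\Gamma\eta$, respectively. Since $|\langle\tilde c_j,v_i\rangle|\le2\Gamma^2d$ and $|b_i|\le\Gamma$, the second inner product is at most $18\Gamma^3d\eta$ in absolute value. Thus $|\tilde g_j-g_j|\le21\Gamma^4\eta$.

In the second form, each factor has error at most $3\Gamma\eta$, so the product has error at most $9\Gamma^2\eta$. A union bound over $j$ and $\Gamma^2\le\ln L$ finish the proof. ∎

### B.6 Proof of Theorem 3.1

**Cost.** Since $n_\ell^2\le Ls$, building all coresets takes $\tilde O(Ls)$ scores. So does the first sum in (3.1). A level $\ell<\ell^\star$ takes $\tilde O(m_\ell n_{\ell+1})=\tilde O(Ls)$ scores. The last level evaluates $m_{\ell^\star}\le4s$ rows exactly, using $O(Ls)$ scores. Each score is accompanied by $O(d)$ arithmetic operations.

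**Error.** Conditioned on the coresets, the expectation of (3.1) telescopes to $g$, and the sampled terms are independent. By Lemma 3.3, with high probability each term of level $\ell$ has absolute value $\tilde O(Le^{\Gamma^2}/(m_\ell n_\ell))$. Since $m_\ell n_\ell^2\ge Ls^2$, the squared ranges sum to
$$\sum_\ell\tilde O\Big(\frac{L^2e^{2\Gamma^2}}{m_\ell n_\ell^2}\Big)=\tilde O\Big(\frac{e^{2\Gamma^2}L}{s^2}\Big).\qquad∎$$

## C Proof of Theorem 4.1

Run (3.1) independently on each sequence and average. By Theorem 3.1 and Hoeffding's inequality, the error is $\tilde O(e^{\Gamma^2}\sqrt{L/N}/s)$ with high probability. Take $s=\lceil e^{\Gamma^2}\chi\log^CL\rceil$ for a large constant $C$. If this exceeds $L$, compute $g$ exactly instead.

The algorithm uses $Q,K$ only through scores. Its output is a sum of row terms. The coresets depend only on $K,V,b,\xi$ and the coins, and the lists $J_\ell$ depend only on the coins. Let $S_j$ list the weighted key–value pairs on which row $j$ is evaluated, padded to the worst-case length. Each pair takes $O(d\log L)$ bits, which gives the row-additive bound.

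Forming $Q,K,V$ and the columns of Lemma 2.1 takes $O(NLd^2+rd^2)$ time. Repeating the estimator for all $6rd$ entries gives the stated running time. ∎

## D Proofs of Section 5

### D.1 Proof of Lemma 5.1

**Tokens.** For $z\in[h]^t$, let $\mathrm{code}(z)\in\{\pm1\}^{th}$ concatenate the rows of an $h\times h$ Hadamard matrix indexed by the coordinates of $z$. Then $\langle\mathrm{code}(z),\mathrm{code}(z')\rangle$ is $h$ times the number of coordinates where $z$ and $z'$ agree.

Put $m=\lfloor L/(2R)\rfloor\ge1$. In each sequence, assign every pair $(z',\tau)\in[h]^t\times\{\pm1\}$ to $m$ positions. The remaining positions, fewer than $2R$, get key code $0$ and $\tau=0$. For a table $u:[h]^t\to[-1,1]$ chosen below, token $j$ is
$$x_j=\big(\Gamma\,\mathrm{code}(z_j),\ \Gamma\,\mathrm{code}(z'_j),\ \tau_j,\ \tau_ju(z'_j),\ 1,\ 0,\dots,0\big).$$
This fits because $d\ge4th\ge2th+3$. Its label is $y_j=-\sigma_j\mathbf 1_d$.

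**Weights.** Put $\nu=\lfloor(d-1)/(th)\rfloor$. The frozen weights are the following linear maps.

- $W_Q^\star$ writes $\nu$ copies of the first field, followed by zeros.
- $W_K^\star$ writes $\nu$ copies of the second field, followed by zeros, and puts $\tau_j$ in coordinate $d$.
- $W_V^\star$ writes $\tau_ju(z'_j)$ in every coordinate.

Set all $B_\mu=0$, $A_K=A_V=0$ and $A_Q=e_d^\top$. The instance is $\Gamma$-bounded. Let $g$ be the derivative with respect to entry $2th+3$ of $B_Q$. Then $a_j=1$ and $b_i=\tau_i$.

Each agreeing coordinate contributes $\rho=\Gamma^2\nu h/d$ to the logit. Since $\nu th\ge d-th$ and $d\ge4\Gamma^2h$, we have $\rho\ge\Gamma^2/t-1/4$. As $\Gamma^2/t\ge1$,
$$e^\rho-1\ge e^{\Gamma^2/t}\big(e^{-1/4}-e^{-1}\big)\ge e^{\Gamma^2/t}/3.\tag{D.1}$$

**Gradient.** The matrix of exponentiated logits between types is $M=M_1^{\otimes t}$, where $M_1=(e^\rho-1)I+\mathbf 1\mathbf 1^\top$. Every row has the same normalizer
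$$D=2m(e^\rho-1+h)^t+(L-2Rm)\le4m(e^\rho-1+h)^t.$$
Keys that differ only in $\tau$ have equal logits and opposite values. Hence $\mathbb E_j[v]=0$ and $c_j=\sigma_j\mathbf 1_d$, and (2.1) gives
$$g_j=\sigma_j\,\frac{2m}D\,(Mu)(z_j).$$

The absolute row sums of
$$M_1^{-1}=\frac1{e^\rho-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}{e^\rho-1+h}\Big)$$
are at most $2/(e^\rho-1)$. So $u=((e^\rho-1)/2)^tM^{-1}w$ takes values in $[-1,1]$. With this choice $g_j=\theta\sigma_jw(z_j)$, where
$$\theta\ge\frac12\Big(\frac{e^\rho-1}{2(e^\rho-1+h)}\Big)^t\ge\frac12\Big(\frac{\min\{1,e^{\Gamma^2/t}/h\}}{12}\Big)^t\ge24^{-t}\min\{1,e^{\Gamma^2}/R\}.$$
The middle step uses (D.1).

Finally, round $u$ toward zero with error at most $\epsilon/L$. This takes $O(\log L)$ bits and changes $g$ by at most $\epsilon$. The dependence claims follow from the construction. For $t=1$, distinct codes are orthogonal, which gives the claim about scores. ∎

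**A Consequence Used Twice.** Suppose that $\theta\chi\ge100$, and that at least $T/10$ of the coefficients $\gamma_j$ have absolute value at least $\theta/N$. Since $\epsilon N=\sqrt T/\chi$, Lemma 2.3 gives, for independent uniform signs and any $x$,
$$\Pr\Big[\Big|\sum_j\pm\gamma_j-x\Big|\le2\epsilon\Big]\le\frac{\sqrt T/50+1}{\sqrt{T/10}}<0.07.\tag{D.2}$$

### D.2 Proof of Theorem 5.1

Let $h$ be the largest power of two with
$$h^t\le\min\Big\{\frac L2,\ \frac{e^{\Gamma^2}\chi}{100\cdot24^t}\Big\}.$$
The right side is at least $2^t$, by the hypothesis on $\chi$ and $t\le\Gamma^2\le\ln L$. So $2\le h\le L^{1/t}$, and Lemma 5.1 applies. We obtain
$$\theta\chi\ge100,\qquad R\ge s^\star/(100\cdot48^t).$$

Suppose that the cost is at most $10^{-4}TR$. Draw $w$, the types and the signs independently and uniformly. Fix the coins so that the algorithm succeeds with probability at least $2/3$ on this distribution. Each $S_j$ is now a function of $w$ alone.

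As a function of its own label sign, $F_j$ can be written as $F_j=F_j^0+\sigma_jF_j^1$, where $F_j^0$ and $F_j^1$ depend only on $S_j$ and the types. Call row $j$ *correct* if $\mathrm{sign}(F_j^1)=w(z_j)$, with $\mathrm{sign}(0)=1$.

**Many Rows Are Incorrect.** The entries of $w$ are independent, so their mutual informations with $S_j$, in bits, satisfy
$$\sum_zI(w(z);S_j)\le I(w;S_j)\le|S_j|.$$
By Pinsker's inequality, a guess of $w(z)$ made from $S_j$ is right with probability at most $\frac12+\sqrt{I(w(z);S_j)}$. The types are independent of $w$. Averaging over them and over $j$, and using concavity, the expected fraction of correct rows is at most
$$\frac12+\sqrt{\frac{\sum_j|S_j|}{TR}}\le0.51.$$
By Markov's inequality, more than $0.9T$ rows are correct with probability less than $0.57$.

**Their Errors Do Not Cancel.** Fix $w$ and types for which at least $T/10$ rows are incorrect. By (5.1), success requires
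$$\Big|\sum_jF_j^0+\sum_j\sigma_j\Big(F_j^1-\frac\theta Nw(z_j)\Big)\Big|\le2\epsilon .$$
For each incorrect row, the coefficient of $\sigma_j$ has absolute value at least $\theta/N$. By (D.2), the displayed event has probability less than $0.07$.

The total success probability is less than $0.64$, a contradiction. The cost therefore exceeds $10^{-4}TR\ge10^{-6}\,48^{-t}NLs^\star$. ∎

### D.3 Proof of Theorem 5.2

Use Lemma 5.1 with $t=1$, and let $h$ be the largest power of two not exceeding
$$\min\{L/2,\ d/(4\Gamma^2),\ e^{\Gamma^2}\chi/2400\}.$$
Then $h\ge2$, $\theta\chi\ge100$ and $h=\Omega(\min\{s^\star,d/\Gamma^2\})$.

Put $n=h/2$, and identify each type with a pair (color, sign) in $[n]\times\{\pm1\}$. Let $w$ return the sign, and set every $\sigma_j=1$. Draw the types independently and uniformly. They are the only hidden data, and each informative score is an equality test. It suffices to rule out deterministic algorithms that make $Z\le Tn/160$ tests.

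**A Stronger Oracle.** All tokens start *closed*. On each test, the oracle says whether the two colors agree. If they do, it *opens* the tokens involved by revealing their types. It also opens any token that has taken part in $\lceil n/2\rceil$ tests. This information determines the requested score. We may assume that no token is compared with itself.

**Few Tokens Are Opened.** Consider a test involving a closed token $j$. Condition on the transcript and on all other types. Token $j$ has taken part in fewer than $n/2$ earlier tests, and each excluded at most one color. Every remaining color yields the same transcript. Its color is therefore uniform on at least $n/2$ values, and the colors agree with probability at most $2/n$.

Agreements thus open at most $4Z/n$ tokens in expectation. The participation rule opens at most $2Z/(n/2)=4Z/n$ more. The expected number of open tokens is at most $T/20$. With probability at least $0.9$, at least $T/2$ tokens stay closed.

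**The Closed Tokens Hide the Sum.** Changing the sign of a closed token does not change the transcript. Given the transcript, these signs are independent and uniform, while the output is fixed. Each enters (5.1) with coefficient $\theta/N$. By (D.2), the algorithm succeeds with probability at most $0.1+0.07<2/3$. ∎

### D.4 Proof of Corollary 5.1

Here $\chi=L^{1/2+\gamma+o(1)}$. Both upper bounds follow from Theorem 4.1.

For part 1, put $\delta'=\min\{\lambda/2,\ \delta/5,\ (\gamma+\frac12)/4\}$ and $t=\lfloor\delta'\ln L\rfloor$. For large $L$,
$$t\le\Gamma^2,\qquad100\cdot24^t\le\chi,\qquad48^t\le L^{0.8\delta},\qquad L^{1/t}\le e^{2/\delta'}.$$
Theorem 5.1 applies with $C=4e^{2/\delta'}$ and gives cost at least $L^{E-\delta}$.

For part 2, write $d=\phi\ln L$ with $\phi\to\infty$. Take $t=\lceil2\ln L/\ln\phi\rceil=o(\log L)$ and $\Gamma=\lceil\sqrt t\,\rceil$. Then $4\Gamma^2L^{1/t}\le16t\sqrt\phi\le d$ for large $L$. Both $48^t$ and $e^{\Gamma^2}$ are $L^{o(1)}$, so Theorem 5.1 gives the claim. ∎
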